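# Computational Blessing of Class Diversity in Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Class diversity is known to make pre-training statistically efficient, provided the empirical risk can be minimized over the representation class. For neural networks that step is intractable in general. We prove that class diversity also removes the computational barrier, for worst-case hidden weights and arbitrary input distributions. We study networks in which every hidden neuron feeds the last linear layer, a family that contains all one-hidden-layer networks. If this unknown layer has a positive least singular value and the logits are observed, then ReLU and threshold networks of any depth are learnable in polynomial time. With one sampled label per input, a large singular value is not enough, assuming learning parity with noise is hard. A small random perturbation of a large vocabulary restores polynomial time: one label per input suffices for circuits of logarithmic depth, and two suffice for ReLU networks of any fixed depth. A stronger form of diversity gives every polynomial-size circuit from one label.

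## 1 INTRODUCTION

A language model is pre-trained on a classification task with tens of thousands of classes, and its representation is then reused on tasks with very few. Zhao, Chen and Du (2023) explained this through the *diversity of classes*, measured by the least eigenvalue $\tilde\nu$ of the Gram matrix of the last linear layer. They bounded the transfer risk of the empirical risk minimizer by $O(1/(\tilde\nu\sqrt n)+1/\sqrt m)$, given $n$ pre-training and $m$ downstream samples.

This explanation assumes that the minimizer can be found. However, even one-hidden-layer networks with one noiseless output are cryptographically hard to learn (Chen et al., 2022). A statistical theory therefore leaves open why pre-training is feasible, and whether it can make an otherwise intractable downstream task easy.

We show that diverse classes can do both. The learner sees the hidden neurons only through an unknown linear mixture and a softmax. No class needs to be easy to predict, and every class may depend on every layer. Our contributions are as follows.

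First, when logits are observed, the condition $\tilde\nu>0$ alone makes ReLU and threshold networks of any depth learnable in polynomial time, even on adversarial inputs. To our knowledge this is new already for one hidden layer, where earlier polynomial-time guarantees need Gaussian or symmetric inputs.

Second, we treat sampled labels. Here $\tilde\nu$ does not control the computational cost. We give a notion of diversity that suffices for efficient learning, and prove that large, slightly perturbed vocabularies have it.

| Supervision per input | Neurons | Depth | Last layer | Time |
|---|---|---|---|---|
| logits | ReLU, threshold | any | $\tilde\nu>0$ | polynomial (Theorem 4.1) |
| two labels | ReLU | fixed | many perturbed classes | polynomial (Theorem 4.5) |
| one label | Boolean | logarithmic | many perturbed classes | polynomial (Theorem 4.5) |
| one label | Boolean | any | groups of near-synonyms | polynomial (Theorem 4.2, Lemma 4.6) |
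| one label | Boolean | logarithmic | large $\tilde\nu$ only | conditionally hard (Theorem 4.7) |

Third, on the technical side, our algorithms never unmix the neurons. They forecast the moments of the output and make the forecast pass all low-degree polynomial tests. We prove that such a forecast already computes every neuron, in a basis that the learner never finds.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, and Section 5 lists open questions. Proofs are in Appendix A.

## 2 RELATED WORK

Diversity conditions for transfer come from multi-task learning (Du et al., 2021; Tripuraneni et al., 2020) and were carried to a single multi-class task by Zhao et al. (2023). For nonlinear representations these results are statistical. Nielsen et al. (2026) show that close logits imply linearly similar representations. Saunshi et al. (2021) study downstream tasks that are linear in the next-word distribution. Our Definition 3.2 applies their idea to hidden neurons.

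Ge et al. (2019) and Bakshi et al. (2019) learn one-hidden-layer ReLU networks with full-rank output layers in polynomial time, under symmetric or Gaussian inputs. They recover the weights, whereas we learn a predictor. Diakonikolas et al. (2026) handle positive output weights under Gaussian inputs. Deeper networks are hard even with Gaussian inputs and smoothed weights (Daniely et al., 2023a). Random networks admit an approximation scheme whose exponent grows with the accuracy (Daniely et al., 2023b).

Circuits are easy to learn when the value of each gate is revealed separately (Rivest and Sloan, 1994; Malach, 2024). The closest work is by Daniely (2026), who shows that layerwise SGD learns hierarchies of any depth. He assumes that all labels of each input are given without noise, and that each label is a simple function of the input or of easier labels. He leaves supervision by one label per example open. We need no hierarchy among the labels and allow sampled labels, but our algorithms are not SGD.

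We borrow several tools:

- Lemma A.3 is the boosting procedure for low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Johnson et al. (2024) calibrate second moments from pairs of labels.
- Raghunathan et al. (2018) use a semidefinite relaxation of the ReLU to verify known networks.
- Our online learner combines defensive forecasting (Vovk et al., 2005) with ellipsoid-based learning (Maass and Turán, 1994). Lemma A.2 is known (Nemirovski et al., 2010; Zhang et al., 2025).
- Theorem 4.2(c) abstains on uncertain inputs, as in Rivest and Sloan (1994) and Strehl and Littman (2007).

## 3 PRELIMINARIES

### 3.1 Notations and Setup

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letter $C$ denotes a large constant that may change between uses.

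**Problem setup.** Inputs $x\in[-1,1]^d$ follow an arbitrary unknown distribution $\mathcal D$. The representation $h(x)=(h_1,\dots,h_r)$ lists the neurons of an unknown network. Its depth $L$ is the length of the longest chain of neurons. We consider three types of neuron.

- A *ReLU neuron* is $h_j=\max(t_j,0)$, where $t_j$ is an affine function of $x,h_1,\dots,h_{j-1}$.
- A *threshold neuron* is $h_j=\operatorname{sign}(t_j)$, with $\operatorname{sign}(0)=1$.
- In a *Boolean network*, $x\in\{\pm1\}^d$ and each $h_j$ is an arbitrary $\pm1$-valued function of two input coordinates or earlier neurons.

Pre-training labels lie in $[k]$, $k\ge2$, and have conditional distribution $\pi(x)$. When an input has two labels, they are independent draws from $\pi(x)$.

**Definition 3.1 (Softmax layer).** A softmax layer is a matrix $A\in\mathbb R^{k\times r}$ with $\pi(x)=\operatorname{softmax}(Ah(x))$. As in Zhao et al. (2023), we subtract the last row from every row and set $\tilde\nu=\lambda_{\min}(A^\top A)$.

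Thus the last layer reads every neuron. This holds for one hidden layer and for densely connected networks. It also describes a residual stream to which neurons write in linearly independent directions. Some such exposure is necessary: if only the top layer is read, that layer can be the output of a pseudorandom function.

The downstream task has inputs from $\mathcal D$ and labels from $\operatorname{softmax}(Uh(x))$ for an unknown matrix $U$. The *Transfer Learning Risk* of a predictor is its excess cross-entropy on this task. Algorithms are given the numerical bounds that appear in the statements.

### 3.2 Diversity

**Definition 3.2.** The classes are *$(\nu,\delta)$-diverse* for $h$ if there is a matrix $\Psi\in\mathbb R^{r\times k}$, with rows $\psi_j$, such that
$$\|\Psi\|\le1/\nu,\qquad \|\langle\psi_j,\pi(x)\rangle-h_j(x)\|_4\le\delta\quad\text{for all }j.$$

We take $\nu,\delta\le1$. The learner does not know $\Psi$. For a mixture layer $\pi=Ah$ of rank $r$, the definition holds with $\delta=0$ and $\nu$ the least singular value of $A$. So it is a singular value condition on probabilities instead of logits.

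### 3.3 Forecasts and Tests

Let $\mu(x)\in\mathbb R^k$, with $|\mu(x)|\le1$, be the vector to predict. It will be either the rescaled logits or $\pi(x)$. A *forecast* is a point of the convex body
$$\mathcal K=\{\omega=(q,M):\ M\text{ symmetric},\ M\succeq qq^\top,\ \operatorname{tr}M\le1\}.$$
The true forecast is $\omega^*(x)=(\mu,\mu\mu^\top)$. We view $\omega$ as the first two moments of a Gaussian vector $\mu'$. We write $\tilde{\mathbb E}$ for expectation over $\mu'$, with $x$ and $\omega$ fixed.

Let $\phi(x,\omega)\in\mathbb R^D$ list the monomials of degree at most three in $(x,\omega)$. Then $D=\operatorname{poly}(d,k)$ and $|\phi|^2\le D$. A *test* of size $\|T\|_F$ is an expression
$$\langle T\phi(x,\omega),\ \omega^*(x)-\omega\rangle .$$
If $g$ and $P$ are polynomials of degree at most two, then
$$g(x,\omega)\,\big(P(x,\mu(x))-\tilde{\mathbb E}P(x,\mu')\big)\tag{1}$$
is a test. Indeed, the second factor is linear in $\omega^*-\omega$, with coefficients affine in $x$. Its size is polynomial in $d$, $k$ and the coefficients of $g$ and $P$.

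Given a decoder $\Psi$, put $h'=\Psi\mu'$. For an affine function $f$ of $(x,h)$, let $f'$ be the same function of $(x,h')$, and define
$$V_f=\tilde{\mathbb E}(f'-f)^2 .$$

## 4 MAIN RESULTS

Section 4.1 treats observed logits, and Section 4.2 treats sampled labels. Section 4.3 verifies diversity for softmax layers. Section 4.4 gives the lower bound.

### 4.1 Main Theorem

Call a number *$b$-bit* if it is a multiple of $2^{-b}$ of magnitude at most $2^b$. In each round the learner receives $x$, predicts the logits $Ah(x)$, and then observes them, as in distillation.

**Theorem 4.1.** *Let $h$ be a network of ReLU and threshold neurons of any depth. Suppose that its weights and biases, the entries of $A$, and all input coordinates are $b$-bit, and that $\tilde\nu>0$. There is a deterministic algorithm that, on every input sequence, predicts $Ah(x)$ exactly in all but $\operatorname{poly}(d,k,r,b)$ rounds. It takes $\operatorname{poly}(d,k,r,b)$ time per round.*

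*Consequently, for every $\mathcal D$, it finds in time $\operatorname{poly}(d,k,r,b,1/\epsilon)$, with probability at least $0.9$, a predictor that equals $Ah(x)$ on a $1-\epsilon$ fraction of inputs.*

Since $A$ is injective, the predictor is the entire hidden representation up to a linear map. Class biases and skip connections from the input are handled by appending $(1,x)$ to the observed vector.

Diversity cannot be dropped. With $k=2$, one hidden layer is already hard under the learning-with-rounding assumption (Chen et al., 2022).

To see the mechanism, take a first-layer ReLU neuron. The quantity $a=2h_j-t_j=|t_j|$ is an unknown affine function of $(x,\mu)$, and $a^2=t_j^2$. A forecast that passes the tests (1) inherits this equation, so $\tilde{\mathbb E}a'^2\approx t_j^2$. Semidefiniteness then gives $\tilde{\mathbb E}a'\le|t_j|$, up to a small error, at almost every input. The tests also force the two sides to have the same average, so they nearly agree pointwise. Lemma A.1 turns this observation into a single test for the whole network.

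### 4.2 Multi-class Classification with Sampled Labels

**Theorem 4.2.** *Suppose the classes are $(\nu,\delta)$-diverse for $h$, and let $\epsilon\in(0,1)$. In each case below, an algorithm returns, with probability at least $0.9$, a map $q:[-1,1]^d\to\mathbb R^k$ such that*
$$\|\langle\psi_j,q(x)\rangle-h_j(x)\|_2\le\epsilon\quad\text{for every neuron }j.$$

*(a) ReLU networks, two labels per input. Let $B\ge1$ bound each $|t_j|$ and the $\ell_1$ norm of its coefficients. If $\delta\le(\epsilon/CB^2)^{2^{L+1}}$, the cost is $\operatorname{poly}(d,k,1/\nu,(CB/\epsilon)^{2^L})$.*

*(b) Boolean networks, one label per input. If $\delta\le\epsilon C^{-L}$, the cost is $\operatorname{poly}(d,k,1/\nu,2^L/\epsilon)$.*

*(c) Boolean networks of any depth, one label per input. If $\delta\le(\epsilon/dkr)^C$, the cost is $\operatorname{poly}(d,k,r,1/\nu,1/\epsilon)$.*

*The cost bounds the sample size, the running time and the time to evaluate $q$. In (a) and (b), $\mathbb E|q|^2\le2\,\mathbb E|\pi|^2$. In (c), $|q|$ is polynomially bounded.*

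The theorem assumes no parametric form for $\pi$. Moreover, the proofs of (a) and (b) apply to every predictor that passes the tests, however it was trained.

**Corollary 4.3.** *Given such a $q$ and $m$ downstream samples, a linear probe trained by projected SGD has expected Transfer Learning Risk*
$$O\Big(\|U\|_F\Big[\sqrt r\,\epsilon+\frac{(\mathbb E|q|^2)^{1/2}}{\nu\sqrt m}\Big]\Big).$$

### 4.3 Which Softmax Layers Are Diverse?

A large vocabulary becomes diverse after a small perturbation. We allow the perturbation to act on a vector $z(x)$ that may differ from $h(x)$.

**Lemma 4.4.** *Let $\bar\pi(x)$ be any conditional distribution with $|\bar\pi(x)|^2\le\tau$. Let $0<\sigma\le1$ satisfy $\sigma|z(x)|\le1$. Draw independent standard Gaussian vectors $g_y$ and set*
$$\pi_y(x)\propto\bar\pi_y(x)\exp(\sigma\langle g_y,z(x)\rangle).$$
*Suppose $|P(\langle v_j,z(x)\rangle)-h_j(x)|\le\delta_0$ for unit vectors $v_j$ and a fixed polynomial $P$ of degree $p$. With probability at least $0.99$, we have $\mathbb E|\pi|^2\le C\tau$, and Definition 3.2 holds with*
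$$\delta=\delta_0+Cr^{1/4}\sqrt\tau\,\sigma^{-p},\qquad 1/\nu=C\sqrt{rk}\,\sigma^{-p}.$$
*Here $C$ depends only on $P$. If $z=h$ and $k\ge r$, one may take $p=1$, $\delta_0=0$ and $1/\nu=C\sqrt k/\sigma$.*

The tolerances in Theorem 4.2(a,b) do not depend on $k$, while this $\delta$ decreases as the vocabulary grows. This gives the end-to-end guarantee.

**Theorem 4.5.** *Fix any $\mathcal D$. Let $h$ be either a ReLU network of fixed depth as in Theorem 4.2(a), with two labels per input, or a Boolean network of depth $O(\log r)$, with one label per input and $B=1$. Take any softmax layer with $O(1)$ logits and add independent $N(0,\sigma^2)$ noise to its entries, where $\sigma\le1$ and $\sigma|h(x)|\le1$.*

*If $k\ge\operatorname{poly}(r,B,1/\sigma,1/\epsilon)$, then pre-training in time $\operatorname{poly}(d,k)$ succeeds with probability at least $0.8$ and gives expected Transfer Learning Risk*
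$$O\Big(\|U\|_F\Big[\epsilon+\frac1{\sigma\sqrt m}\Big]\Big).$$

At the natural scale $\sigma\asymp r^{-1/2}$, the second term is $\sqrt{r/m}$. This is the downstream rate that Zhao et al. (2023) obtain for linear representations.

Lemma 4.4 also covers more neurons than dimensions. Suppose at most $s$ Boolean neurons equal $1$ on any input, and $z=\sum_{j:h_j=1}v_j$. Suppose also that $|\langle v_i,v_j\rangle|\le r^{-c}/s$ for $i\ne j$ and a constant $c>0$. Then $2\langle v_j,z\rangle-1$ is within $2r^{-c}$ of $h_j$. A constant number of iterations of the cubic in (7) below makes $\delta_0$ any fixed inverse power of $r$.

For arbitrary depth, a singular value condition within groups of classes suffices.

**Lemma 4.6.** *Partition the classes into groups. For $y$ in group $G$, write row $y$ of $A$ as $\bar\alpha_G+\beta_y$, where $\bar\alpha_G$ is the mean row of the group. Suppose*
$$\frac1{|G|}\sum_{y\in G}\beta_y\beta_y^\top\succeq\sigma^2I,\qquad |\langle\beta_y,h(x)\rangle|\le\kappa\sigma\le1 .$$
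*Then the classes are $(\sigma/\sqrt k,\ C\kappa^2\sigma)$-diverse.*

For example, start from any softmax task on any Boolean circuit. Split each class into $2r$ near-synonyms, with offsets $\pm\sigma\sqrt r$ along any orthonormal basis. One may take $\kappa=r$, so Theorem 4.2(c) applies for a small inverse-polynomial $\sigma$. The learner knows neither the groups nor the bases.

### 4.4 The Least Singular Value Is Not Enough

Let $\chi_z(u)=\prod_iu_i^{z_i}$. The learning parity with noise (LPN) assumption concerns samples $(u,\chi_z(u)\xi)$. Here $u$ is uniform on $\{\pm1\}^n$, and $\xi$ is an independent sign with mean $1/2$. It states that no polynomial-time algorithm recovers a uniform $z\in\{0,1\}^n$ with constant probability.

**Theorem 4.7.** *Assume LPN. There are Boolean networks with $r=O(d)$ and depth $O(\log d)$, and a known softmax layer with bounded rows, $O(1)$ logits and $\tilde\nu=\Omega(k/r)$, for which the following holds. No polynomial-time algorithm, given one-label pre-training samples and downstream samples, reaches Transfer Learning Risk $1/80$ with constant probability. The number of classes can exceed any given polynomial in $d$.*

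The order $k/r$ is the largest possible for bounded rows, so a statistical theory based on $\tilde\nu$ regards this layer as ideal. Yet pre-training does not help an efficient learner. By Theorem 4.5, an inverse-polynomial perturbation of the same layer makes the same downstream task learnable in polynomial time, once $k$ is a large enough polynomial.

## 5 CONCLUSION AND FUTURE WORK

Class diversity can make worst-case deep representations efficiently learnable under every input distribution. With logits, a positive least singular value suffices. With sampled labels, it suffices for the networks of Theorem 4.2 that the neurons be linearly decodable from the class probabilities.

**Future work.** First, we do not know whether one label per input suffices for ReLU networks. Second, we do not know whether Theorem 4.5 extends to arbitrary depth. Finally, our polynomials have high degree and our predictors do not have the teacher's architecture. It remains open whether ordinary gradient training passes the same tests.

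## A TECHNICAL PROOFS

We use two facts about the ellipsoid method (Grötschel et al., 1988).

- In dimension $N$, half of an ellipsoid can be enclosed, in polynomial time, in an ellipsoid whose volume is at most $e^{-1/(5N)}$ times the original. Over polynomially many steps, the centers keep polynomial bit length.
- Let a convex body have a polynomial-time separation oracle and known inner and outer radii. A convex function that can be evaluated efficiently to any precision can be minimized over it to accuracy $\zeta$, in time polynomial in the input length and $\log(1/\zeta)$.

The body $\mathcal K$ qualifies. It has diameter less than $3$ and contains a ball of radius $1/\operatorname{poly}(k)$ around $(0,I/2k)$.

### A.1 Proofs for Section 4.1

Call a quantity *moderate* if its magnitude is at most $2^{\operatorname{poly}(d,k,r,b)}$ for a fixed polynomial. Every $t_j$ is a moderate multiple of $2^{-b(r+1)}$. Every logit is a moderate multiple of $2^{-b(r+2)}$.

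Put $\gamma=2^{-b(r+1)-1}$ and add $\gamma$ to $t_j$ for each threshold neuron. This does not change $h$. Now $|t_j|\ge\gamma$ for every neuron, except that a ReLU neuron may have $t_j=0$.

Let $R_0$ be a known moderate bound on $\|A\|$ and $|Ah(x)|$. Set
$$\mu=Ah/R_0,\qquad \Psi=R_0A^+,\qquad \epsilon_0=2^{-b(r+2)-1}/R_0 .$$
Then $\Psi\mu=h$. The norm $\|\Psi\|$ is moderate because $\det(A^\top A)\ge2^{-2br}$.

**Lemma A.1.** *There is a matrix $T^*$ of moderate norm such that, for all $b$-bit $x$ and all $\omega=(q,M)\in\mathcal K$,*
$$\langle T^*\phi(x,\omega),\ \omega^*(x)-\omega\rangle\ \ge\ |q-\mu(x)|^2-\epsilon_0^2/4 .$$

*Proof.* Fix a neuron $j$ and write $t=t_j$. Let $a=2h_j-t=|t|$ for a ReLU neuron, and $a=h_j$ for a threshold neuron. Put $s=\tilde{\mathbb E}t'$ and $u=\tilde{\mathbb E}a'$. Both are affine in $(x,q)$, and
$$|s-t|\le\sqrt{V_t},\qquad |u-a|\le\sqrt{V_a}.$$
Let $R\ge1$ be a moderate bound on $|t|,|s|,|u|$.

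*ReLU neurons.* Define
$$c_j=\tilde{\mathbb E}[a'^2-t'^2],\qquad \mathcal T_j=s^2(a-u)-su(t-s).$$
Expanding squares and using $a^2=t^2$ gives
$$V_a=V_t+c_j+2(ts-au).\tag{2}$$
Hence
$$t^2(a-u)-ta(t-s)=a(ts-au)=\tfrac{|t|}2\,(V_a-V_t-c_j).$$
The difference between $\mathcal T_j$ and the left side is
$$(s^2-t^2)(a-u)-(su-ta)(t-s),$$
whose magnitude is at most $3R\sqrt{V_tV_a}+RV_t$.

We also have $|t|V_a\ge\gamma(V_a-V_t-|c_j|)$. This is clear if $|t|\ge\gamma$. If $t=0$, then (2) shows that the right side is nonpositive. Combining these bounds,
$$\mathcal T_j\ge\tfrac\gamma2V_a-3R\big(\sqrt{V_tV_a}+V_t+|c_j|\big).\tag{3}$$

*Threshold neurons.* Define $c_j=\tilde{\mathbb E}a'^2-1$ and $\mathcal T_j=s(a-u)$. Here $V_a=c_j+2(1-au)$, so
$$\mathcal T_j=\tfrac{|t|}2(V_a-c_j)+(s-t)(a-u).$$
Thus (3) holds again.

*Combining the neurons.* In both cases $\mathcal T_j$ is a sum of tests of the form (1). Also $c_j=\tilde{\mathbb E}P(x,\mu')$ for a quadratic $P$ with $P(x,\mu(x))=0$. Therefore $c_j^2=(-c_j)(0-c_j)$ is a test too. All these tests have moderate size.

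Apply $3R\sqrt{V_tV_a}\le\frac\gamma4V_a+\frac{9R^2}\gamma V_t$ in (3). We have $V_{h_j}\le V_a+V_t$. By Cauchy–Schwarz, $V_t$ is at most a moderate multiple of $\sum_{i<j}V_{h_i}$. So, for a moderate $K$,
$$V_{h_j}\le\tfrac4\gamma\mathcal T_j+K\Big(\sum_{i<j}V_{h_i}+|c_j|\Big).$$

Multiply by $\lambda_j=(1+K)^{r-j}$ and sum over $j$. We have $\lambda_i-K\sum_{j>i}\lambda_j=1$, and $|c|\le\xi+c^2/\xi$ for every $\xi>0$. Hence
$$\sum_jV_{h_j}\le\sum_j\lambda_j\Big(\tfrac4\gamma\mathcal T_j+\tfrac K\xi c_j^2\Big)+K\xi\sum_j\lambda_j .\tag{4}$$
Choose $\xi$ so that the last term equals $\epsilon_0^2/4$. Then $1/\xi$ is moderate.

Finally, let $\Pi$ project onto the orthogonal complement of the column space of $A$. Then
$$|q-\mu|^2=|\Pi q|^2+|R_0^{-1}A(\Psi q-h)|^2\le\langle-\Pi q,\ \mu-q\rangle+\sum_jV_{h_j}.$$
The first term on the right is a test. Together with (4), this proves the lemma. ∎

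The learner does not know $T^*$. However, it can pass any one given test without knowing the truth.

**Lemma A.2.** *Given rational $T$ and $x$, and $\zeta>0$, one can compute a finitely supported distribution $\varrho$ on $\mathcal K$ such that*
$$\mathbb E_{\omega\sim\varrho}\langle T\phi(x,\omega),\ \bar\omega-\omega\rangle\le\zeta\quad\text{for all }\bar\omega\in\mathcal K .$$
*The time is polynomial in the input length and $\log(1/\zeta)$.*

*Proof.* Write $F(\omega)=T\phi(x,\omega)$, and let $H\ge\zeta$ bound $|F|$ on $\mathcal K$. Run the ellipsoid method from a ball containing $\mathcal K$.

If the center lies outside $\mathcal K$, cut with a separating hyperplane. Otherwise record the center $\omega_i$ and keep the half $\{\bar\omega:\langle F(\omega_i),\bar\omega-\omega_i\rangle\ge0\}$. If $F(\omega_i)=0$, return the point mass at $\omega_i$.

Suppose some $\bar\omega\in\mathcal K$ has $\langle F(\omega_i),\bar\omega-\omega_i\rangle>\zeta/2$ for every recorded $i$. Then the set $\bar\omega+\frac\zeta{6H}(\mathcal K-\bar\omega)$ survives every cut. After polynomially many steps, this contradicts the volume bound.

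By the minimax theorem, some distribution on the recorded centers therefore achieves $\zeta/2$ against every $\bar\omega$. The worst-case value is convex in the weights and is evaluated by linear optimization over $\mathcal K$. Minimize it to accuracy $\zeta/2$. ∎

**Proof of Theorem 4.1.** Maintain an ellipsoid of matrices. Initially it is a ball of moderate radius that contains the unit ball around $T^*$. Let $T$ be its current center.

On input $x$, apply Lemma A.2 with $\zeta=\epsilon_0^2/4$. Predict $R_0\mathbb E_\varrho q$, rounded to the nearest multiples of $2^{-b(r+2)}$. If the prediction is correct, change nothing.

If it is wrong, then $|\mathbb E_\varrho q-\mu|\ge\epsilon_0$. From the observed logits compute
$$G=\mathbb E_\varrho\big[(\omega^*(x)-\omega)\,\phi(x,\omega)^\top\big],\qquad \|G\|_F\le3\sqrt D .$$
Lemma A.2 gives $\langle T,G\rangle\le\epsilon_0^2/4$. Lemma A.1 and Jensen's inequality give $\langle T^*,G\rangle\ge3\epsilon_0^2/4$.

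Keep the half $\{T':\langle T'-T,G\rangle\ge0\}$. It contains the ball of radius $\epsilon_0^2/(6\sqrt D)$ around $T^*$. The ratio of the initial radius to this radius is moderate. The volume bound therefore allows only $N_0=\operatorname{poly}(d,k,r,b)$ mistakes.

For the second claim, feed the algorithm independent inputs. Stop when one predictor survives $\lceil\epsilon^{-1}\log(10(N_0+1))\rceil$ consecutive rounds. At most $N_0+1$ predictors are used, so a union bound finishes the proof. ∎

### A.2 Proofs for Section 4.2

Now $\mu=\pi$. With two labels, $Z=\big(e_y,\tfrac12(e_ye_{y'}^\top+e_{y'}e_y^\top)\big)$ has conditional mean $\omega^*(x)$. With one label we drop the matrix coordinate: $\mathcal K$ is the unit ball, $\omega=q$, $\omega^*=\pi$ and $Z=e_y$.

**Lemma A.3.** *At cost $\operatorname{poly}(d,k,1/\eta)$ one finds, with probability at least $0.9$, a map $x\mapsto\omega(x)\in\mathcal K$ such that every test of size $S$ has expectation at most $\eta S$ in magnitude.*

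*Proof.* Start from $\omega\equiv0$. In each round, use fresh samples to obtain $G$ within Frobenius distance $\eta/8$ of
$$G^*=\mathbb E\big[(Z-\omega(x))\,\phi(x,\omega(x))^\top\big].$$
If $\|G\|_F\le\eta/2$, stop. Then $\|G^*\|_F\le\eta$, which is the claim.

Otherwise, replace $\omega(x)$ by the projection of $\omega(x)+G\phi(x,\omega(x))/D$ onto $\mathcal K$. Here $\langle G,G^*\rangle\ge\frac34\|G\|_F^2$. So the potential $\mathbb E|\omega^*-\omega|^2\le9$ decreases by at least
$$\frac{2\langle G,G^*\rangle-\|G\|_F^2}D\ge\frac{\eta^2}{8D}.$$
Using a point of $\mathcal K$ within $\eta^2/(200D)$ of the projection preserves half of this decrease. Hence there are $O(D/\eta^2)$ rounds. The estimated variables are bounded, so polynomially many samples suffice for all rounds. The final map is evaluated by replaying the updates. ∎

In parts (a) and (b), we increase $\delta$ to its stated upper bound. We choose $\eta$ so that each test used below has expectation at most $\min(\delta^2,1/2k)$ in magnitude. These tests have size $\operatorname{poly}(d,k,B,1/\nu)$, with $B=1$ in (b), which gives the stated costs.

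The test $\langle q,\pi-q\rangle$ yields $\mathbb E|q|^2\le\mathbb E|\pi|^2+1/k\le2\,\mathbb E|\pi|^2$.

**Proof of Theorem 4.2(a).** Let $E_l$ be the maximum of $(\mathbb EV_{h_j})^{1/2}$ over neurons of depth at most $l$, with $E_0=0$. Fix such a neuron, and define $t$, $a=|t|$, $u$ and $c=c_j$ as in Lemma A.1.

Let $t^\circ$ and $a^\circ$ be the same affine functions evaluated at $(x,\Psi\pi)$. Diversity gives
$$\|t^\circ-t\|_4\le B\delta,\qquad \|a^\circ-a\|_4\le3B\delta .$$
Therefore $P=(a^\circ)^2-(t^\circ)^2$ satisfies $\|P\|_2\le18B^2\delta$. Both $a^\circ-u$ and $c(P-c)$ are tests of the form (1). They give
$$\mathbb E(a-u)\le4B\delta,\qquad \|c\|_2\le19B^2\delta .$$

Put $\Delta=\sqrt{V_t}+\sqrt{|c|}$. Since $\mathbb EV_t\le B^2E_{l-1}^2$, we have $\|\Delta\|_2\le BE_{l-1}+5B\sqrt\delta$. At every input,
$$u\le(\tilde{\mathbb E}a'^2)^{1/2}\le(\tilde{\mathbb E}t'^2)^{1/2}+\sqrt{|c|}\le a+\Delta .$$
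Consequently,
$$V_a\le(a+\Delta)^2-2au+a^2=2a(a+\Delta-u)+\Delta^2\le2B(a+\Delta-u)+\Delta^2 .$$
The last step uses $a+\Delta-u\ge0$.

Take expectations and use $V_{h_j}\le V_a+V_t$. As long as $E_{l-1}\le1$, we obtain
$$E_l^2\le K(E_{l-1}+\sqrt\delta),\qquad K=CB^2 .$$
By induction, $E_l\le2K\delta^{2^{-l-1}}\le\epsilon$ for $l\le L$. Finally $\langle\psi_j,q\rangle=\tilde{\mathbb E}h_j'$, so Jensen's inequality proves the claim. ∎

**Proof of Theorem 4.2(b).** Put
$$u_j=\langle\psi_j,q\rangle,\qquad e_j=h_j-u_j,\qquad \rho_j=\langle\psi_j,\pi\rangle-h_j .$$
Treat input coordinates as neurons of depth zero, with $u_j=h_j$. For a cubic polynomial $g$ in $(x,u)$, the expression $g\cdot(e_j+\rho_j)$ is a test.

First take $g=u_j-u_j^3$. Since $h_j^2=1$, we have $g=2e_j-3h_je_j^2+e_j^3$. Young's inequality gives
$$ge_j\ge\tfrac12e_j^4-\tfrac52e_j^2,\qquad |g\rho_j|\le\tfrac14e_j^4+e_j^2+C(\rho_j^2+\rho_j^4).$$
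Hence
$$\mathbb Ee_j^4\le C(\mathbb Ee_j^2+\delta^2).\tag{5}$$

Next let $h_j=f(h_i,h_{i'})$, with $f$ extended multilinearly. At Boolean points its first and mixed derivatives have magnitude at most one. Thus, for all real $e,e'$,
$$|f(h_i-e,\,h_{i'}-e')-h_j|\le|e|+|e'|+|ee'| .\tag{6}$$
Put $\Delta=f(u_i,u_{i'})-h_j$ and take $g=f(u_i,u_{i'})-u_j=e_j+\Delta$. The test gives $\mathbb E(e_j+\Delta)(e_j+\rho_j)\le\delta^2$. With (5) and (6),
$$\mathbb Ee_j^2\le C(\mathbb E\Delta^2+\delta^2)\le C(\mathbb Ee_i^2+\mathbb Ee_{i'}^2+\delta^2).$$
Induction on depth gives $\|e_j\|_2\le C^L\delta\le\epsilon$. ∎

**Proof of Theorem 4.2(c).** Here we stop errors from multiplying across layers. The cubic $J(u)=(3u-u^3)/2$ satisfies
$$|J(u)-h|\le2(u-h)^2\qquad\text{for }h=\pm1,\ |u-h|\le1 .\tag{7}$$
Let $D_6$ be the number of monomials of degree at most six in $d+k$ variables. Set
$$\Lambda=\frac{100D_6L}{\epsilon^2},\qquad \theta=\frac1{32\sqrt\Lambda},\qquad H=100rL,\qquad n=\Big\lceil\frac{64\Lambda HD_6}{\nu^2\theta^2}\Big\rceil .$$
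Since $L\le r$, the hypothesis on $\delta$ ensures $\sqrt{\Lambda H}\,\delta\le\theta/8$.

We build sets $S_l$ and maps $q_l$ such that
$$|\langle\psi_j,q_l(x)\rangle-h_j(x)|\le\theta\quad\text{for all }x\in S_l\text{ and all }j\text{ of depth at most }l.\tag{8}$$
Start with $S_0=\{\pm1\}^d$ and $q_0=0$.

*One stage.* Let $\varphi(x)$ list the monomials of degree at most six in $(x,q_l(x))$ if $x\in S_l$, and let $\varphi(x)=0$ otherwise. Draw fresh examples $(x_i,y_i)_{i\le n}$. Let $w(x)\in\mathbb R^n$ be the least-norm solution of
$$\sum_iw_i\varphi(x_i)=\varphi(x).$$
Let $S_{l+1}$ consist of the $x\in S_l$ for which a solution exists and $|w(x)|^2\le\Lambda/n$. On this set, let $q_{l+1}(x)$ be $\sum_iw_i(x)e_{y_i}$, rounded to Euclidean accuracy $\nu\theta/4$. Elsewhere put $q_{l+1}=0$. Note that $|q_{l+1}|\le\sqrt\Lambda+1$.

*Few inputs are lost.* Add a fresh input $x$ to the sample. The leverage scores of the $n+1$ feature vectors are exchangeable and sum to at most $D_6$. The score of $x$ is $|w|^2/(1+|w|^2)$, or $1$ if no solution exists. It is therefore at least $\Lambda/2n$ on $S_l\setminus S_{l+1}$. By Markov's inequality,
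$$\mathbb E\,\mathcal D(S_l\setminus S_{l+1})\le2D_6/\Lambda .$$
Summing over stages, $\mathcal D(S_L)\ge1-\epsilon^2/2$ with probability at least $0.96$.

*The invariant is preserved.* Let $h_j$ have depth at most $l+1$. Decode its two parents from $(x,q_l)$, apply $J$ to each, and apply the multilinear gate. The result $P_j(x)$ is linear in $\varphi(x)$. By (6)–(8), $|P_j-h_j|\le8\theta^2$ on $S_l$.

For $x\in S_{l+1}$ we have $\sum_iw_iP_j(x_i)=P_j(x)$, and $w_i=0$ whenever $x_i\notin S_l$. With $\rho_j$ as in part (b), write
$$\psi_j(y_i)=h_j(x_i)+\rho_j(x_i)+\xi_i .$$
Given the inputs, the $\xi_i$ are independent and centered, with variance at most $\nu^{-2}$.

Let $\Pi$ project $\mathbb R^n$ onto the column space of the matrix with rows $\varphi(x_i)$. Then $\Pi w(x)=w(x)$ and $\mathbb E|\Pi\xi|^2\le D_6/\nu^2$. By Markov's inequality and a union bound, with probability at least $0.98$, all stages and neurons satisfy
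$$\sum_i\rho_j(x_i)^2\le Hn\delta^2,\qquad |\Pi\xi|^2\le HD_6/\nu^2 .$$
On this event, Cauchy–Schwarz bounds the error at every $x\in S_{l+1}$ by
$$8\theta^2+\sqrt\Lambda\Big(8\theta^2+\sqrt H\,\delta+\frac1\nu\sqrt{\frac{HD_6}n}\Big)+\frac\theta4\le\theta .$$
This proves (8) for $l+1$.

Output $q=q_L$. Each neuron then has mean squared error at most $\theta^2+\epsilon^2/2\le\epsilon^2$. ∎

**Proof of Corollary 4.3.** Cross-entropy is convex and $\sqrt2$-Lipschitz in the logits. The probe $U\Psi$ therefore has excess risk at most $\sqrt{2r}\,\|U\|_F\,\epsilon$. Its Frobenius norm is at most $\|U\|_F/\nu$.

Run projected SGD from zero on the ball of that radius. The stochastic gradients have second moment at most $2\,\mathbb E|q|^2$. For a convex loss, radius $R$ and gradient second moment $G^2$, the averaged iterate has expected suboptimality at most $RG/\sqrt m$. Adding the two errors proves the bound. ∎

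### A.3 Proofs for Section 4.3

**Proof of Lemma 4.4.** Write $P(t)=\sum_ip_it^i$. With $He_i$ the probabilists' Hermite polynomials, define
$$\psi_j(y)=\sum_ip_i\,\sigma^{-i}He_i(\langle g_y,v_j\rangle).$$
Fix $x$, and put
$$w_y=\exp\big(\sigma\langle g_y,z\rangle-\sigma^2|z|^2/2\big),\qquad W=\sum_y\bar\pi_yw_y,\qquad f_j=P(\langle v_j,z\rangle).$$
The weight $w_y$ shifts the mean of $g_y$ to $\sigma z$, and $\mathbb E\,He_i(N(t,1))=t^i$. Hence $\mathbb E_g[w_y(\psi_j(y)-f_j)]=0$. We have
$$\langle\psi_j,\pi\rangle-f_j=W^{-1}\sum_y\bar\pi_yw_y(\psi_j(y)-f_j).$$

Since $\sigma|z|\le1$, each fixed moment of $w_y$ and $w_y^{-1}$ is bounded. The terms of the sum are independent and centered, with $L^8$ norms at most $C\bar\pi_y\sigma^{-p}$. By the Marcinkiewicz–Zygmund inequality, the sum has $L^8$ norm at most $C\sqrt\tau\,\sigma^{-p}$. Jensen's inequality gives $W^{-1}\le\sum_y\bar\pi_yw_y^{-1}$, so $\|W^{-1}\|_8\le C$.

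Hölder's inequality now gives
$$\mathbb E_g\mathbb E_x\sum_j(\langle\psi_j,\pi\rangle-f_j)^4\le Cr\tau^2\sigma^{-4p},\qquad \mathbb E_g\mathbb E_x|\pi|^2\le C\tau .$$
Also $\mathbb E_g\|\Psi\|_F^2\le Crk\sigma^{-2p}$. Markov's inequality proves the first claim.

If $z=h$, take $P(t)=t$ and the coordinate vectors for $v_j$. Then $\sigma\Psi$ is a standard Gaussian $r\times k$ matrix, whose expected norm is at most $\sqrt r+\sqrt k$. ∎

**Proof of Theorem 4.5.** Bounded logits give $\tau=O(1/k)$. Lemma 4.4 yields
$$\delta=O\big(r^{1/4}/(\sigma\sqrt k)\big),\qquad 1/\nu=O(\sqrt k/\sigma),\qquad \mathbb E|\pi|^2=O(1/k).$$
For polynomially large $k$, Theorem 4.2(a) or (b) applies with accuracy $\epsilon/\sqrt r$. Corollary 4.3 gives the risk bound. ∎

**Proof of Lemma 4.6.** Let $\Sigma_G=|G|^{-1}\sum_{y\in G}\beta_y\beta_y^\top$, and let column $y$ of $\Psi$ be $\Sigma_G^{-1}\beta_y$. Then
$$\Psi\Psi^\top=\sum_G|G|\,\Sigma_G^{-1}\preceq(k/\sigma^2)I .$$
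Since $\sum_{y\in G}\beta_y=0$, Taylor expansion gives
$$\Pr(y\mid G,x)=\frac{1+\langle\beta_y,h\rangle+\zeta_y}{|G|},\qquad |\zeta_y|\le C\kappa^2\sigma^2 .$$
Therefore
$$\mathbb E[\Psi e_y\mid G,x]=h+|G|^{-1}\sum_{y\in G}\zeta_y\Sigma_G^{-1}\beta_y .$$
For a unit vector $v$, the mean of $\langle v,\Sigma_G^{-1}\beta_y\rangle^2$ over $G$ is at most $\sigma^{-2}$. By Cauchy–Schwarz, the error term has norm at most $C\kappa^2\sigma$. Averaging over $G$ proves the lemma. ∎

### A.4 Proofs for Section 4.4

**Proof of Theorem 4.7.** *The network.* Let $x=(x^1,x^2)$ be uniform on $\{\pm1\}^{2n}$. Compute $\chi_z(x^1)$ and $\chi_z(x^2)$ by two balanced product trees, whose leaves are $(x_i^1)^{z_i}$ and $(x_i^2)^{z_i}$. Let $g_1,\dots,g_N$ be all nodes of the two trees, and put $s=\chi_z(x^1)\chi_z(x^2)$.

For each $j$, the representation contains $g_j$, a copy of $s$, and $sg_j$. Thus $r=3N=O(n)$ and the depth is $O(\log n)$. The downstream label is $s\xi$, a logistic task with logit $s\log3$.

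*The layer.* The classes are triples $(j,\alpha,\beta)\in[N]\times\{\pm1\}^2$, each repeated $Q$ times, where $Q$ is any polynomial in $n$. Set
$$\pi_{(j,\alpha,\beta)}=\frac1k\Big(1+\alpha s\,\frac{1+\beta g_j}4\Big),\qquad k=4NQ .$$
Put $\lambda_0=\frac12\log\frac34$ and $\lambda_1=\frac12\log3$. Up to an additive constant, the logarithm of this probability is
$$\tfrac12\big(\lambda_0\beta\cdot g_j+\lambda_1\alpha\cdot s+\lambda_1\alpha\beta\cdot sg_j\big).$$
This is a softmax layer that does not depend on $z$ and has bounded rows and logits. Its columns are centered and orthogonal, with squared norms at least $\lambda_0^2Q$. Subtracting the last row adds a positive semidefinite matrix to $A^\top A$. Hence $\tilde\nu=\Omega(k/r)$.

*The reduction.* A pre-training label can be generated as follows. Draw $j$, $\beta$ and the copy uniformly. Then set $\alpha=s\xi$ or $\alpha=\beta sg_j\xi$, each with probability $1/2$.

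The node $g_j$ involves only one half of $x$. Hence each of $s$ and $sg_j$ equals $\chi_z(\ell(x))$ for a known surjective homomorphism $\ell:\{\pm1\}^{2n}\to\{\pm1\}^n$. Given an LPN sample $(u,\chi_z(u)\xi)$, draw $x$ uniformly from $\ell^{-1}(u)$. This simulates pre-training and downstream examples exactly.

If a predictor does not favor the label $s(x)$, its excess loss at $x$ is at least the Bernoulli divergence $\mathrm{KL}(\frac34\,\|\,\frac12)>\frac18$. Risk $1/80$ therefore gives a classifier $\hat s$ with $\Pr(\hat s\ne s)\le0.1$.

Let $x^{(i)}$ be $x$ with the coordinate $x_i^1$ flipped. Then $\hat s(x)\hat s(x^{(i)})=(-1)^{z_i}$ with probability at least $0.8$. Majority votes recover $z$ in polynomial time, contradicting LPN. ∎
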